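# Convex Lyapunov conditions characterizing $k$-contraction of one-sided Lipschitz systems: analysis and feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cecilia, Zoboli, Astolfi, Serres and Andrieu gave conditions for $k$-contraction that avoid matrix compounds. For nonlinear systems, their conditions are only sufficient and require a compact set. We replace them with a Lyapunov inequality containing the term $\gamma W\log W$ and an eigenvalue constraint, both convex in a single $n\times n$ metric $W$. The new condition is sufficient on any forward invariant set. It is also necessary, with arbitrarily small loss of rate, for $C^2$ systems whose Jacobian has its symmetric part bounded above on that set. A variant with the same properties consists of linear matrix inequalities (LMIs) with blocks of size at most $2n$. We obtain a convex feedback design, which is exact for linear systems and sufficient for nonlinear systems with a constant input matrix. We also give an exact test with constant matrices for polytopic linear inclusions, and prove the conjecture that the original conditions need no compactness.

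## I. Introduction

A system is $k$-contractive when its flow shrinks $k$-dimensional volumes exponentially [2], [3]. For $k=1$ this is ordinary contraction, while larger values of $k$ allow behaviors such as multistability. The standard tests involve the $k$-th compound of the Jacobian, which has $\binom nk$ rows.

Cecilia et al. [1] replaced the compound by generalized Lyapunov inequalities in $n\times n$ matrices of prescribed inertia. Their test is exact for linear systems [1, Thm. 3] and sufficient for nonlinear systems on compact sets [1, Thm. 5]. It requires a search over rates that multiply the unknown matrices. Other compound-free sufficient conditions appear in [4], [5], and an LMI design for $k=2$ appears in [6].

Exact nonlinear criteria are known in two forms. The first uses an $n\times n$ metric and a sum of generalized eigenvalues, as in dimension theory [7]. Matveev and Pogromsky [8] proved that such a criterion is necessary on compact sets; see [9] for related adapted metrics. It is not convex in the metric, and numerical methods rely on geodesic convexity instead [10]. The second form works in the exterior power [11], [12]. In particular, Parker and Goluskin [12] obtain sharp convex bounds on compact sets, using functions of $n+\binom nk$ variables.

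This paper gives a criterion that is exact, convex and compound-free. To our knowledge, no earlier criterion for general $k$ has all three properties. It rests on the observation that the equation $-\dot P=A^\top P+PA-\gamma P\log P$ keeps its form when one takes compounds. A logarithmic relaxation of this kind is used in viscoelasticity [13]. The semidefinite representations of matrix powers and eigenvalue sums that we use are also known [14], [15].

Section II recalls the definitions and existing conditions. Sections III and IV treat linear and nonlinear systems, and Section V gives an example. Proofs are collected in Sections VI–VIII.

*Contribution:* The advances over [1] are the following.

- The main result, Theorem 3, is a convex necessary and sufficient condition for infinitesimal $k$-contraction of $C^2$ systems on arbitrary forward invariant sets. Necessity uses a one-sided bound on the Jacobian.
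- For linear systems, the condition has an LMI form with $O(n^2)$ unknowns up to a logarithmic factor (Proposition 1). It gives an exact convex feedback design (Theorem 2).
- For polytopic linear inclusions, finitely many constant matrices give an exact test (Theorem 4).
- The compactness conjecture of [1, Sec. IV-B] holds for all $n$ and $k$ (Theorem 5).

*Notation:* $|\cdot|$ is the Euclidean or spectral norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. Eigenvalues of a symmetric matrix are ordered **increasingly**, $\lambda_1\le\dots\le\lambda_n$, and $\Sigma_k:=\lambda_1+\dots+\lambda_k$. The inertia lists the numbers of negative, zero and positive eigenvalues. $M_+$ is the positive part of a symmetric matrix. The multiplicative and additive compounds are $M^{(k)}$ and $M^{[k]}$. Finally,
$$g_0(w):=\log w,\qquad g_s(w):=(w^s-1)/s\quad(0<s\le1).$$

## II. Preliminaries on $k$-contraction

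### A. Definitions and matrix facts

Fix $1\le k\le n$ and consider
$$\dot x=f(x),\qquad f\in C^2(\mathbb R^n;\mathbb R^n),\tag{1}$$
with flow $\psi^t$. Write $A(x):=\frac{\partial f}{\partial x}(x)$ and $X(t,x):=\frac{\partial\psi^t}{\partial x}(x)$. A set $\mathcal S$ is forward invariant if solutions starting in it exist and remain in it for all $t\ge0$. The volume of a smooth immersion $\Phi:[0,1]^k\to\mathbb R^n$ is $\operatorname{vol}_k(\Phi):=\int|(\partial\Phi/\partial r)^{(k)}|\,dr$.

**Definition 1.** Let $a,b>0$. System (1) is *$k$-contractive* on a forward invariant set $\mathcal S$, with constants $(a,b)$, if $\operatorname{vol}_k(\psi^t\circ\Phi)\le be^{-at}\operatorname{vol}_k(\Phi)$ for all $t\ge0$ and all $\Phi$ with image in $\mathcal S$. It is *infinitesimally $k$-contractive* if
$$|X(t,x)^{(k)}|\le be^{-at}\qquad\forall t\ge0,\ x\in\mathcal S.\tag{2}$$

The first implication below is [1, Thm. 1]. The second is an elementary localization.

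**Lemma 1.** *Infinitesimal $k$-contraction implies $k$-contraction with the same constants. The converse holds if $\mathcal S$ lies in the closure of its interior.*

We use the following standard facts [2], [16].

- **(F1)** $(MN)^{(k)}=M^{(k)}N^{(k)}$ and $|M^{(k)}|=\sigma_1(M)\cdots\sigma_k(M)$. Both compounds commute with taking adjoints. The matrix $M^{[k]}$ is linear in $M$, and its eigenvalues are the sums of $k$ eigenvalues of $M$. If $\dot X=AX$, then $\frac d{dt}X^{(k)}=A^{[k]}X^{(k)}$.
- **(F2)** $\Sigma_k(M)=\min\{\operatorname{tr}Z^\top MZ:Z^\top Z=I_k\}$ (Ky Fan). Thus $\Sigma_k$ is concave and nondecreasing.
- **(F3)** For $s\in[0,1]$, on positive definite matrices, $g_s(W)$ is operator monotone and operator concave, and $Wg_s(W)$ is operator convex.

### B. Existing conditions and their limitations

Theorem 5 of [1] gives (2) when $\mathcal S$ is compact and there are constant symmetric matrices $P_0\succ0$ and $P_1$, the latter of inertia $(k-1,0,n-k+1)$, with
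$$A(x)^\top P_i+P_iA(x)\prec2\mu_iP_i\quad(i=0,1,\ x\in\mathcal S),\qquad(k-1)\mu_0+\mu_1<0.\tag{3}$$
This forces a gap in the spectrum of every $A(x)$, which $k$-contraction does not require.

The exact criterion of [8, Thm. V.1] asks for $P(x)\succ0$ such that the $k$ largest roots $\lambda$ of $\det(\dot P+A^\top P+PA-\lambda P)$ have a uniformly negative sum. It fails to be convex even for linear systems. Take $n=4$, $k=2$ and $A=-I+e_1e_2^\top+e_3e_4^\top$. For $P=\operatorname{diag}(p,1,p',1)$, and also for $P^{-1}=\operatorname{diag}(1,p,1,p')$, the criterion reads $\sqrt p+\sqrt{p'}<4$. This holds at $(9,\frac14)$ and $(\frac14,9)$ but fails at their midpoint.

## III. $k$-contraction for linear systems

### A. A convex necessary and sufficient condition

Our convex tests share one form, in which $F$ stands for a Lyapunov expression that is linear in the unknowns.

**Definition 2.** Let $\gamma>0$, $s\in[0,1]$ and $\alpha\in\mathbb R$. We denote by $\mathcal C(\gamma,s,\alpha)$ the set of pairs $(W,F)$ of symmetric $n\times n$ matrices such that $W\succ0$ and
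$$F+\gamma\,Wg_s(W)\preceq0,\tag{4a}$$
$$\gamma\,\Sigma_k(g_s(W))\ge2\alpha.\tag{4b}$$

By (F2) and (F3), these constraints are jointly convex in $(W,F,\alpha)$. The number $\alpha$ will be the certified contraction rate.

**Theorem 1.** *The system $\dot x=Ax$ is $k$-contractive on $\mathbb R^n$ if and only if there are $\gamma>0$ and $W\succ0$ such that*
$$AW+WA^\top+\gamma W\log W\preceq0,\qquad\lambda_1(W)\cdots\lambda_k(W)>1.\tag{5}$$
*In that case, (5) is feasible for every sufficiently small $\gamma>0$.*

The proof is in Section VIII. For intuition, let $A$ be symmetric. Then $W=e^{-2A/\gamma}$ gives equality in the first condition, and the second says that the $k$ largest eigenvalues of $A$ have a negative sum. Compared with [1, Thm. 3], one definite matrix replaces up to $k$ matrices of different inertias. The search over rates is replaced by a parameter that only has to be small.

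### B. LMI form and computational burden

**Lemma 2.** *Let $q\ge1$ be an integer, $s=2^{-q}$, $\theta=\gamma/s$ and $W\succ0$. Then $(W,F)\in\mathcal C(\gamma,s,\alpha)$ if and only if there are symmetric matrices $U_1,\dots,U_q,V_1,\dots,V_q,R$ and a scalar $\nu$ such that, with $U_0:=W$ and $V_0:=I$,*
$$\begin{bmatrix}U_{j-1}&U_j\\U_j&I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}V_{j-1}&V_j\\V_j&W\end{bmatrix}\succeq0\qquad(1\le j\le q),\tag{6a}$$
$$\begin{bmatrix}W-F/\theta&W\\W&V_q\end{bmatrix}\succeq0,\tag{6b}$$
$$R\succeq0,\qquad U_q+R-\nu I\succeq0,\qquad k\nu-\operatorname{tr}R-k-2\alpha/\theta\ge0.\tag{6c}$$

For linear systems, the parameters can be fixed in advance from the margin one wishes to detect.

**Proposition 1.** *Suppose $|A|\le L$ and the real parts of any $k$ eigenvalues of $A$ sum to at most $-\varepsilon<0$. Set*
$$\gamma=\frac{\varepsilon}{4kn\log(1+4kL/\varepsilon)},\qquad q=\lceil2\log_2(3+2L/\gamma)\rceil,\qquad\alpha=\frac\varepsilon4 .$$
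*Then the LMIs (6), with $F=AW+WA^\top$ and $W\succ0$, are feasible.*

These LMIs have $(q+1)n(n+1)+1$ scalar unknowns, where $q=O(\log(2+n+L/\varepsilon))$ uniformly in $k$. The compound LMI has about $\binom nk^2/2$ unknowns, and the test of [1, Thm. 3] has up to about $kn^2/2$.

**Remark 1.** This is a bound on problem size only. As the symmetric case shows, the condition number of $W$ can be exponential in $L/\gamma$. One should therefore not take $\gamma$ smaller than needed.

### C. $k$-order stabilizability and feedback design

Following [1], a pair $(A,B)$ is *$k$-order stabilizable* if $\dot x=(A-BK)x$ is $k$-contractive for some $K$.

**Theorem 2.** *The pair $(A,B)$ is $k$-order stabilizable if and only if, for some $\gamma>0$ and $s\in[0,1]$, there are $W\succ0$, $\rho\ge0$ and $\alpha>0$ with*
$$(W,\ AW+WA^\top-\rho BB^\top)\in\mathcal C(\gamma,s,\alpha).\tag{7}$$
*In that case, (7) is feasible for every sufficiently small $\gamma$ and, given $\gamma$, every sufficiently small $s\ge0$. For any solution, the feedback*
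$$u=-\tfrac\kappa2B^\top W^{-1}x,\qquad\kappa\ge\rho,\tag{8}$$
*makes $\dot x=Ax+Bu$ $k$-contractive with rate $\alpha$.*

The proof is in Section VIII. Condition (7) is convex in $(W,\rho,\alpha)$. It keeps the infinite gain margin of [1, Prop. 1] and does not need the colinearity constraints $B^\top W_i^{-1}=B^\top W_0^{-1}$ imposed there.

## IV. $k$-contraction for nonlinear systems

### A. Necessary and sufficient conditions

A *metric on $\mathcal S$* is a symmetric matrix function $W$, of class $C^1$ on a neighborhood of $\mathcal S$, with $\underline wI\preceq W(x)\preceq\overline wI$ on $\mathcal S$ for some $\underline w,\overline w>0$. We write $\dot W$ for its derivative along $f$. The nonlinear condition is
$$\big(W,\ -\dot W+AW+WA^\top\big)\in\mathcal C(\gamma,s,\alpha)\qquad\text{at every }x\in\mathcal S.\tag{9}$$

**Theorem 3.** *Let $\mathcal S$ be forward invariant for (1).*

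1. *If a metric satisfies (9) for some $\gamma,\alpha>0$ and $s\in[0,1]$, then (2) holds with $a=\alpha$ and $b=(\overline w/\underline w)^{k/2}$.*
2. *Conversely, suppose that (2) holds and that, for some $L\ge0$,*
$$A(x)+A(x)^\top\preceq2LI\qquad\forall x\in\mathcal S.\tag{10}$$
*Let $\gamma>0$ and*
$$\alpha<a-\gamma\log b.\tag{11}$$
*Then for $s=0$, and for every sufficiently small $s>0$, some metric satisfies (9). It can be taken constant if $f$ is linear.*

*Thus, under (10), system (1) is infinitesimally $k$-contractive on $\mathcal S$ if and only if (9) is feasible for some $\gamma,\alpha>0$ with $s=0$, or equivalently with $s=2^{-q}$ for some $q\geq1$.*

The proof is in Section VII. By Lemma 1, the equivalence extends to $k$-contraction when $\mathcal S$ lies in the closure of its interior, for example when $\mathcal S=\mathbb R^n$. The loss $\gamma\log b$ does not involve $L$, and involves the dimensions only through $b$.

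**Remark 2.** Assumption (10) is automatic on compact sets. Hence every system (1) certified by [1, Thm. 5] is certified by (9). On unbounded sets, (10) allows unbounded Jacobians such as that of $x-x^3$. The inequality for $P_0$ in (3) implies (10) in the coordinates $P_0^{1/2}x$.

For polynomial data, Theorem 3 gives a complete family of finite semidefinite programs. Let $\mathcal S=\{x:c_1(x)\ge0,\dots,c_l(x)\ge0\}$, where the $c_i$ are polynomials and $c_1=r^2-|x|^2$. Call a symmetric polynomial matrix *SOS on $\mathcal S$* if it equals $G_0^\top G_0+\sum_ic_iG_i^\top G_i$ for polynomial matrices $G_i$.

**Corollary 1.** *Let $f$ be polynomial and let such a set $\mathcal S$ be forward invariant. Put $F=-\dot W+AW+WA^\top$. Then (1) is infinitesimally $k$-contractive on $\mathcal S$ if and only if, for some $\gamma,\alpha,\epsilon>0$ and $q\ge1$, there are polynomial $W,U_j,V_j,R,\nu$ for which $W-\epsilon I$ and all left-hand sides in (6) are SOS on $\mathcal S$.*

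### B. Exact conditions with constant matrices

Conditions such as (3) are usually checked at the vertices of a polytope $\mathcal A=\operatorname{conv}\{A_1,\dots,A_p\}$ containing all the Jacobians. Call $\mathcal A$ *$k$-contractive*, with constants $a,b>0$, if $|X(t)^{(k)}|\le be^{-at}$ for $t\geq0$ whenever $\dot X=A(t)X$, $X(0)=I$, and $A(\cdot)$ is measurable with values in $\mathcal A$. This implies (2) for every system with $A(\mathcal S)\subseteq\mathcal A$.

For a word $j=(j_1,\dots,j_N)\in\{1,\dots,p\}^N$ and a letter $i$, put $i*j:=(i,j_1,\dots,j_{N-1})$.

**Theorem 4.** *The polytope $\mathcal A$ is $k$-contractive if and only if there are $\gamma,\alpha,\beta>0$, $s\in[0,1]$, $N\ge1$ and constant matrices $W_j$ such that*
$$\big(W_j,\ A_iW_j+W_jA_i^\top+\beta(W_{i*j}-W_j)\big)\in\mathcal C(\gamma,s,\alpha)\qquad\forall i,j.\tag{12}$$
*If $\mathcal A$ has constants $(a,b)$ and (11) holds, then (12) is feasible whenever $\beta$ and $N/\beta$ are large enough and $s$ is small enough.*

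For fixed parameters with $s=2^{-q}$, this is a finite set of LMIs, although the number $p^N$ of matrices may be large. Coupled inequalities and word-indexed matrices are familiar from stability theory, which is the case $k=1$ [18], [19].

### C. Removing compactness from the inertia conditions

It is conjectured in [1, Sec. IV-B], and proved there for $n=k=2$, that (3) suffices without compactness. The next theorem proves this. It also allows non-strict inequalities, state-dependent rates and intermediate inertias.

**Theorem 5.** *Let $\mathcal S$ be any forward invariant set and let $0=d_0<\dots<d_\ell=k$ be integers. For $0\le i<\ell$, let $P_i$ be constant and symmetric of inertia $(d_i,0,n-d_i)$, and let $\mu_i:\mathcal S\to\mathbb R$ be continuous. Suppose that, on $\mathcal S$,*
$$A^\top P_i+P_iA\preceq2\mu_iP_i,\qquad\sum_{i=0}^{\ell-1}(d_{i+1}-d_i)\mu_i\le-a<0.$$
*Then (2) holds with $b=\prod_i(\overline p_i/\underline p_i)^{(d_{i+1}-d_i)/2}$, where $\underline p_i$ and $\overline p_i$ are the smallest and largest positive eigenvalues of $P_i$.*

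For $k\ge2$, the conjecture is the case $\ell=2$, $d_1=k-1$. The short proof uses a singular value estimate of a kind familiar from the theory of indefinite forms and cone fields [20].

### D. Feedback design

**Proposition 2.** *Consider $\dot x=f(x)+Bu$ with $B$ constant. Suppose that a constant $W$, together with $\rho\ge0$ and $\alpha>0$, satisfies (7) with $A=A(x)$ for all $x$ in a set $\mathcal D$. Then the feedback (8) gives infinitesimal $k$-contraction with rate $\alpha$ on every subset of $\mathcal D$ that is forward invariant for the closed loop. If $\mathcal D=\mathbb R^n$, the conclusion holds on $\mathbb R^n$.*

Unlike [1, Prop. 2], this is a single convex problem, with no compactness assumption and no rate penalty to check afterwards. It is only sufficient, and we do not claim that it is feasible whenever the conditions of [1, Prop. 2] are.

## V. Illustration

The following example can be checked by hand:
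$$\dot x_1=x_1-x_1^3+\tfrac14\sin x_2,\qquad\dot x_2=-8x_2+\sin x_1+\sin x_3,\qquad\dot x_3=3x_3+\sin x_2+u.$$
No solution leaves either half-space $\pm x_1\ge\frac12$, whatever the input. Hence no feedback gives $1$-contraction on $\mathbb R^3$.

Take $k=2$, $s=0$, $W=\operatorname{diag}(\frac12,8,8)$, $\gamma=4/\log2$ and $\rho=160$. Then $\gamma\log W=\operatorname{diag}(-4,12,12)$, so (4b) holds with $\alpha=4$. After congruence by $W^{-1/2}$, the left-hand side of (4a) for the pair in (7) is
$$\begin{bmatrix}-2-6x_1^2&\cos x_2+\frac14\cos x_1&0\\\cos x_2+\frac14\cos x_1&-4&\cos x_2+\cos x_3\\0&\cos x_2+\cos x_3&-2\end{bmatrix}.$$
It is negative semidefinite by diagonal dominance. By Proposition 2, $u=-cx_3$ gives $2$-contraction on $\mathbb R^3$ with rate $4$ for every $c\ge10$.

In contrast, (3) cannot hold on $\mathbb R^3$ under any linear feedback. Suppose a nonsingular symmetric $P$ satisfies $A^\top P+PA\preceq2\mu P$ for all closed-loop Jacobians, with $\mu$ constant. Letting $x_1\to\infty$ gives $e_1e_1^\top P+Pe_1e_1^\top\succeq0$, so $Pe_1$ is a positive multiple of $e_1$. The $(1,1)$ entry of the inequality at $x=0$ then gives $\mu\ge1$. Both rates in (3) would therefore be positive.

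## VI. Proofs of preliminary results

### A. Proof of Lemma 1

The first claim follows from the chain rule and (F1) under the integral sign. For the second, let $x$ be interior to $\mathcal S$ and fix $t$. Let the columns of $\Psi$ be the first $k$ right singular vectors of $X(t,x)$. Apply the volume inequality to $\Phi(r)=x+\epsilon\Psi r$, divide by $\epsilon^k$ and let $\epsilon\to0$. This gives $\sigma_1\cdots\sigma_k\le be^{-at}$. Continuity of $X(t,\cdot)$ extends the bound to $\mathcal S$. ∎

### B. Proof of Lemma 2

Conditions (4) read $W-F/\theta\succeq W^{1+s}$ and $\Sigma_k(W^s)\ge k+2\alpha/\theta$. If they hold, take
$$U_j=W^{2^{-j}},\qquad V_j=W^{1-2^{-j}},\qquad\nu=\lambda_k(U_q),\qquad R=(\nu I-U_q)_+ .$$
Schur complements give (6a) and (6b), and $k\nu-\operatorname{tr}R=\Sigma_k(U_q)$ gives (6c).

Conversely, assume (6). For symmetric $M$, the inequality $M^2\preceq N$ implies $M\preceq(M^2)^{1/2}\preceq N^{1/2}$, by (F3). Put $\hat V_j=W^{-1/2}V_jW^{-1/2}$. By (6a), $U_j^2\preceq U_{j-1}$ and $\hat V_j^2\preceq\hat V_{j-1}$, with $U_0=W$ and $\hat V_0=W^{-1}$. Induction gives $U_q\preceq W^s$ and $V_q\preceq W^{1-s}$.

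Thus (6b) holds with $W^{1-s}$ in place of $V_q$, and its Schur complement is (4a). Finally, (F2) and (6c) give $\Sigma_k(W^s)\ge\Sigma_k(\nu I-R)\ge k\nu-\operatorname{tr}R$, which yields (4b). ∎

### C. Scaling

**Lemma 3.**

1. *If $(W,F)$ satisfies (4a) and $0<c<1$, then $(cW,cF)$ satisfies (4a) strictly.*
2. *Let $(W,F)\in\mathcal C(\gamma,0,\alpha)$, $|\log W|\le\Lambda-1$ and $0<s\le\Lambda^{-2}$. With $\delta=s\Lambda^2$, we have $e^{-\delta}(W,F)\in\mathcal C(\gamma,s,\alpha-\gamma k\delta/2)$.*

*Proof.* The first claim holds because $g_s$ is strictly increasing and all functions of $W$ commute. For the second, let $W'=e^{-\delta}W$. Then $|\log W'|\le\Lambda$ and $s\Lambda\le1$. Since $1+y\le e^y\le1+y+y^2$ for $|y|\le1$,
$$\log W-\delta I\preceq g_s(W')\preceq\log W'+s\Lambda^2I=\log W.$$
The upper bound gives (4a) and the lower bound gives (4b). ∎

### D. The logarithmic Lyapunov equation

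The next lemma is the main estimate. Compounds enter its proof, although they are absent from the resulting tests.

**Lemma 4.** *Let $A(\cdot)$ be bounded and piecewise continuous on $[0,\tau]$, and let $\dot X=AX$, $X(0)=I$. For $\gamma>0$ and $m\in\mathbb R$, the problem*
$$-\dot P=A^\top P+PA-\gamma P\log P,\qquad P(\tau)=e^mI,\tag{13}$$
*has a unique positive definite solution on $[0,\tau]$. If $-2L'I\preceq A+A^\top\preceq2LI$, then every eigenvalue $\lambda$ of $P(t)$ satisfies*
$$-\tfrac{2L'}\gamma+\big(m+\tfrac{2L'}\gamma\big)e^{-\gamma(\tau-t)}\le\log\lambda\le\tfrac{2L}\gamma+\big(m-\tfrac{2L}\gamma\big)e^{-\gamma(\tau-t)}.\tag{14}$$
*If $|X(t)^{(k)}|\le be^{-at}$ on $[0,\tau]$, then*
$$|P(0)^{(k)}|\le b^2\big(e^{-2a/\gamma}+e^{km-\gamma\tau}\big).\tag{15}$$

*Proof.* The right-hand side of (13) is smooth in $P\succ0$, so there is a unique local solution. Let $\lambda$ be its largest or its smallest eigenvalue, a locally Lipschitz function of time. At almost every time, $\dot\lambda=v^\top\dot Pv$ for an associated unit eigenvector $v$. Hence
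$$-\tfrac d{dt}\log\lambda=v^\top(A+A^\top)v-\gamma\log\lambda .$$
Integrating backward from $\tau$ gives (14). Since $A$ is bounded, some constants $L,L'$ always exist. The solution therefore stays in a compact set of positive definite matrices and extends to $[0,\tau]$.

Put $Y=P^{(k)}$. The matrices $A^\top P+PA$ and $-P\log P$ are the derivatives at $h=0$ of $e^{hA^\top}Pe^{hA}$ and $P^{1-h}$. By (F1) and orthogonal diagonalization, the compounds of these two curves are $(e^{hA^{[k]}})^\top Ye^{hA^{[k]}}$ and $Y^{1-h}$. The differential of $P\mapsto P^{(k)}$ is linear, so
$$-\dot Y=(A^{[k]})^\top Y+YA^{[k]}-\gamma Y\log Y.\tag{16}$$

Let $c=e^{-2a/\gamma}$. The scalar inequality $y\log(c/y)\le c-y$, applied to the eigenvalues of $Y$, gives
$$(2a-\gamma)Y+\gamma Y\log Y\succeq-\gamma cI.$$
Set $\Xi=X^{(k)}$ and $\Gamma=e^{(2a-\gamma)t}\,\Xi^\top Y\Xi$. By (16),
$$\dot\Gamma=e^{(2a-\gamma)t}\,\Xi^\top\big[(2a-\gamma)Y+\gamma Y\log Y\big]\Xi\succeq-\gamma cb^2e^{-\gamma t}I.$$
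Thus $Y(0)=\Gamma(0)\preceq\Gamma(\tau)+cb^2I$. Since $\Gamma(\tau)\preceq b^2e^{km-\gamma\tau}I$, we obtain (15). ∎

## VII. Proofs of nonlinear results

### A. Proof of Theorem 3

*Sufficiency.* Let $P=W^{-1}$. Multiplying (4a) by $P$ on both sides gives
$$\dot P+A^\top P+PA\preceq-\gamma P^{1/2}g_s(W)P^{1/2}.$$
Fix $x\in\mathcal S$ and $\Psi_0\in\mathbb R^{n\times k}$ with orthonormal columns. Along the solution from $x$, put
$$\Psi=X(t,x)\Psi_0,\qquad G=\Psi^\top P\Psi,\qquad Z=P^{1/2}\Psi G^{-1/2}.$$
Then $Z^\top Z=I_k$. By (F2) and (4b),
$$\tfrac d{dt}\log\det G=\operatorname{tr}(G^{-1}\dot G)\le-\gamma\operatorname{tr}\big(Z^\top g_s(W)Z\big)\le-2\alpha.$$
Moreover, $\overline w^{-k}|\Psi^{(k)}|^2\le\det G\le\underline w^{-k}|\Psi^{(k)}|^2$. Therefore $|\Psi(t)^{(k)}|\le(\overline w/\underline w)^{k/2}e^{-\alpha t}$. For each $t$, choosing the first $k$ right singular vectors of $X(t,x)$ as the columns of $\Psi_0$ gives (2).

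*Necessity.* We first treat $s=0$. Set $m=1+2L/\gamma$. The construction uses two positive numbers, $T$ and $\omega$, which are fixed in Step 4.

*Step 1: finite-horizon solutions.* Let $\mathcal O\supseteq\mathcal S$ be the open set of points whose solution exists on $[0,T]$. For $(\tau,x)\in[0,T]\times\mathcal O$, let $Q(\tau,x)$ be the value $P(0)$ of the solution of (13) with coefficient $A(\psi^t(x))$. Since $f\in C^2$, the function $Q$ is $C^1$.

From now on let $x\in\mathcal S$. By uniqueness, $P(t)=Q(\tau-t,\psi^t(x))$. Differentiating at $t=0$ gives
$$\partial_\tau Q=\dot Q+A^\top Q+QA-\gamma Q\log Q,\qquad Q(0,x)=e^mI,\tag{17}$$
where the dot is the derivative along $f$ at fixed $\tau$. By (10) and (14),
$$Q(\tau,x)\preceq\exp\big(2L/\gamma+e^{-\gamma\tau}\big)I\preceq e^mI.\tag{18}$$

*Step 2: a uniform lower bound.* Because (10) is one-sided, $Q$ need not be uniformly positive definite. Define
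$$\eta(\tau)=\exp\big(2L/\gamma-\omega e^{-\gamma\tau}\big),\qquad\tilde Q=Q+\eta I.$$
The function $\eta$ is increasing, satisfies $\eta'=2L\eta-\gamma\eta\log\eta$, and tends to zero uniformly on $[0,T]$ as $\omega\to\infty$. By (17) and (10),
$$\partial_\tau\tilde Q-\dot{\tilde Q}-A^\top\tilde Q-\tilde QA\succeq-\gamma\big(Q\log Q+\eta\log\eta\,I\big)\succeq-\gamma\tilde Q\log\tilde Q.$$
The last step applies $y\log y+\eta\log\eta\le(y+\eta)\log(y+\eta)$ to the eigenvalues of $Q$. Multiplying by $H:=\tilde Q^{-1}$ on both sides gives
$$-\dot H+AH+HA^\top+\gamma H\log H\preceq-\partial_\tau H.\tag{19}$$

*Step 3: averaging over the horizon.* Define
$$W(x)=\frac1T\int_0^TH(\tau,x)\,d\tau .$$
Since $\eta(0)I\preceq\tilde Q\preceq e^{2+2L/\gamma}I$, this is a metric on $\mathcal S$. It is constant if $f$ is linear. Integrating (19) and using the operator convexity of $W\log W$, we get
$$-\dot W+AW+WA^\top+\gamma W\log W\preceq\frac{H(0,x)-H(T,x)}T.$$
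Given $T$, for all large $\omega$ we have $\exp(2L/\gamma+e^{-\gamma T})+\eta(T)\le e^m$. Then (18) gives $\tilde Q(T,x)\preceq e^mI\preceq\tilde Q(0,x)$. Hence $H(0,x)\preceq H(T,x)$, and (4a) holds on $\mathcal S$.

*Step 4: the eigenvalue constraint.* The eigenvalues of $Q$ lie in $(0,e^m]$. Expanding the product of the $k$ largest eigenvalues of $\tilde Q$ therefore gives
$$|\tilde Q^{(k)}|\le|Q^{(k)}|+\zeta,\qquad\zeta:=(e^m+\eta(T))^k-e^{km}.$$
Also $\Sigma_k(\log H)=-\log|\tilde Q^{(k)}|$. By the concavity of $\Sigma_k\circ\log$ and by (15),
$$\gamma\Sigma_k(\log W(x))\ge-\frac\gamma T\int_0^T\log\big(b^2e^{-2a/\gamma}+b^2e^{km-\gamma\tau}+\zeta\big)\,d\tau .$$
The right-hand side does not depend on $x$. With $\zeta$ replaced by zero, it tends to $2(a-\gamma\log b)>2\alpha$ as $T\to\infty$. Fix $T$ so that this value exceeds $2\alpha$. Since $\zeta\to0$ as $\omega\to\infty$, we can then fix $\omega$ so large that both (4b) and the requirement of Step 3 hold. This proves the case $s=0$.

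*Step 5: positive $s$.* Apply the construction with a rate $\alpha'\in(\alpha,a-\gamma\log b)$. The function $|\log W|$ is bounded on $\mathcal S$. Lemma 3, with a constant $\Lambda$, gives (9) for all small $s>0$. ∎

We record one consequence. If also $A+A^\top\succeq-2LI$ on $\mathcal S$, then (14) gives $Q\succeq e^{-2L/\gamma}I$. The metric of Step 3 then satisfies
$$|\log W|\le2+2L/\gamma.\tag{20}$$

### B. Proof of Corollary 1

Sufficiency follows from Lemma 2 and Theorem 3, since $\mathcal S$ is compact.

For necessity, (10) holds by compactness. Theorem 3 gives a metric satisfying (9) with $\alpha>0$ and $s=2^{-q}$. Multiply it by a constant slightly below one and halve $\alpha$. By Lemma 3, both inequalities (4) become strict on $\mathcal S$. They remain strict when $W$ is replaced by a polynomial matrix that is close enough to it in the $C^1$ sense on $\mathcal S$.

For $c<1$ close to one, the continuous functions
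$$U_j=cW^{2^{-j}},\quad V_j=cW^{1-2^{-j}}\quad(j\geq1),\qquad\nu=\lambda_k(U_q),\qquad R=(\nu I-U_q)_++(1-c)I$$
satisfy every inequality in (6) strictly. So do sufficiently close polynomial approximations. Choose $\epsilon>0$ with $W\succ\epsilon I$ on $\mathcal S$. The theorem of Scherer and Hol [17] states that, for a set described as above, every symmetric polynomial matrix that is positive definite on $\mathcal S$ is SOS on $\mathcal S$. Applying it to each expression concludes the proof. ∎

### C. Proof of Theorem 4

Write $F_{ij}$ for the second member of the pair in (12).

*Sufficiency.* Write $A(t)=\sum_i\vartheta_i(t)A_i$ with measurable convex weights, and fix $T>0$. Starting from any probability vector $\pi(T)$ on the words, solve backward
$$-\dot\pi_l=\beta\Big(\sum_{(i,j):\,i*j=l}\vartheta_i\pi_j-\pi_l\Big).$$
In reversed time this is the equation of a Markov chain, so $\pi(t)$ is a probability vector on $[0,T]$. For $W(t)=\sum_j\pi_j(t)W_j$ we have, almost everywhere,
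$$\big(W,\ -\dot W+AW+WA^\top\big)=\sum_{i,j}\vartheta_i\pi_j\,(W_j,F_{ij}).$$
By convexity, this pair lies in $\mathcal C(\gamma,s,\alpha)$. The sufficiency computation for Theorem 3 applies to the absolutely continuous function $W(t)$. It gives $|X(T)^{(k)}|\le be^{-\alpha T}$, where $b$ depends only on $k$ and the matrices $W_j$.

*Necessity.* Let $L=\max_i|A_i|$ and $m=2L/\gamma$. Let $\phi_i^t$ be the flow of
$$P'=A_i^\top P+PA_i-\gamma P\log P.$$
For $t\ge0$ this flow preserves the order $\preceq$. Indeed, by the Lie–Trotter formula it is a limit of compositions of the maps $P\mapsto e^{hA_i^\top}Pe^{hA_i}$ and $P\mapsto P^{\exp(-\gamma h)}$ with $h>0$. Both preserve the order, the second by (F3).

Set $h=1/\beta$ and
$$P_j=\phi_{j_1}^h\circ\dots\circ\phi_{j_N}^h(e^mI),\qquad W_j=P_j^{-1}.$$
Each $\phi_i^t(P_j)$ with $t\ge0$ is a value of a solution of (13) with piecewise constant coefficient. By (14), it lies in the compact set $\{e^{-m}I\preceq P\preceq e^mI\}$. Likewise $\phi_{j_N}^h(e^mI)\preceq e^mI$, so order preservation gives $\phi_i^h(P_j)\preceq P_{i*j}$. Inverting and applying Taylor's formula,
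$$W_{i*j}\preceq\phi_i^h(P_j)^{-1}\preceq W_j-h\big(A_iW_j+W_jA_i^\top+\gamma W_j\log W_j\big)+Ch^2W_j,$$
where $C$ does not depend on $h,N,i,j$. Thus $F_{ij}+\gamma W_j\log W_j\preceq ChW_j$.

Multiply every $W_j$ by $e^{-Ch/\gamma}$. The rescaled matrices satisfy (4a) with $s=0$, and (15) with $\tau=Nh$ gives
$$\gamma\Sigma_k(\log W_j)\ge-\gamma\log\big(b^2e^{-2a/\gamma}+b^2e^{km-\gamma Nh}\big)-kCh.$$
The right-hand side tends to $2(a-\gamma\log b)>2\alpha$ as $h\to0$ and $Nh\to\infty$. For $h\le1$ we have $|\log W_j|\le m+C/\gamma$, so Lemma 3 covers all small $s>0$. ∎

### D. Proof of Theorem 5

Fix $x\in\mathcal S$ and $t\ge0$. Put $X=X(t,x)$ and $m_i=\int_0^t\mu_i(\psi^r(x))\,dr$. Along the variational equation, $\frac d{dt}v^\top P_iv\le2\mu_iv^\top P_iv$. An integrating factor, which needs no sign condition on $v^\top P_iv$, gives
$$X^\top P_iX\preceq e^{2m_i}P_i.$$
Let $E_i$ be the span of the eigenvectors of $P_i$ with positive eigenvalues. The subspace $X^{-1}E_i$ has dimension $n-d_i$, and every $v$ in it satisfies
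$$\underline p_i|Xv|^2\le v^\top X^\top P_iXv\le e^{2m_i}\,\overline p_i|v|^2.$$
By the Courant–Fischer theorem, $\sigma_{d_i+1}(X)\le(\overline p_i/\underline p_i)^{1/2}e^{m_i}$. Consequently,
$$|X^{(k)}|\le\prod_{i=0}^{\ell-1}\sigma_{d_i+1}(X)^{d_{i+1}-d_i}\le be^{-at}.\qquad∎$$

### E. Proof of Proposition 2

The closed-loop Jacobian $A_c=A-\frac\kappa2BB^\top W^{-1}$ satisfies
$$A_cW+WA_c^\top=AW+WA^\top-\kappa BB^\top\preceq AW+WA^\top-\rho BB^\top.$$
Hence the constant metric $W$ satisfies (9) for the closed loop, and Theorem 3 applies.

Suppose $\mathcal D=\mathbb R^n$. With $P=W^{-1}$, (4a) gives $A_c^\top P+PA_c\preceq cP$ everywhere, for a constant $c$. Integrating the Jacobian along the segment $[0,x]$ yields $\frac d{dt}x^\top Px\le c\,x^\top Px+2x^\top Pf(0)$. Solutions therefore exist for all $t\ge0$, and $\mathbb R^n$ is forward invariant. ∎

## VIII. Proofs of linear results

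### A. Proof of Theorem 1

Condition (5) is (9) for a constant metric, with $s=0$ and some $\alpha>0$. Assumption (10) always holds, and $a-\gamma\log b>0$ for all small $\gamma$. The claims follow from Lemma 1 and Theorem 3. ∎

### B. Proof of Proposition 1

Take a complex Schur form $D+E$ of $A$, with $D$ diagonal and $E$ strictly upper triangular. The entries of $E$ have modulus at most $L$. Let $r=1+4kL/\varepsilon$, which is at least $5$ because $\varepsilon\le kL$, and let $S=\operatorname{diag}(1,r^{-1},\dots,r^{1-n})$. Summing over superdiagonals gives
$$|S^{-1}ES|\le L/(r-1)=\varepsilon/(4k).$$
The $k$ largest eigenvalues of the Hermitian part of $\tilde A=D+S^{-1}ES$ thus sum to at most $-3\varepsilon/4$. By (F1), $|(e^{t\tilde A})^{(k)}|\le e^{-3\varepsilon t/4}$. Hence (2) holds with $a=3\varepsilon/4$ and $b=r^{k(n-1)}$.

The stated $\gamma$ satisfies $a-\gamma\log b>\varepsilon/2$. Theorem 3 gives a constant $W$ with rate $\varepsilon/2$ and $s=0$, which satisfies (20). Apply Lemma 3 with $\Lambda=3+2L/\gamma$ and $s=2^{-q}\le\Lambda^{-2}$. The rate decreases by at most $\gamma k/2<\varepsilon/4$, and Lemma 2 concludes the proof. ∎

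### C. Proof of Theorem 2

*Sufficiency* and the claim about (8) are the linear case of Proposition 2.

*Necessity.* Let $A_c=A-BK$ define a $k$-contractive system. For small $\gamma$ and then small $s$, Lemma 1 and Theorem 3 give a constant $W$ and $\alpha>0$ with $(W,A_cW+WA_c^\top)\in\mathcal C(\gamma,s,\alpha)$. By Lemma 3, after slightly scaling $W$ and halving $\alpha$, we may assume that (4a) is strict. Completing a square gives
$$AW+WA^\top-\rho BB^\top\preceq A_cW+WA_c^\top+\rho^{-1}WK^\top KW.$$
Thus (7) holds for all large $\rho$. ∎

## IX. Conclusions

Adding $\gamma W\log W$ to the dual Lyapunov inequality, and constraining the $k$ smallest eigenvalues of $W$, gives a convex compound-free test for $k$-contraction. For $C^2$ systems with a one-sided Jacobian bound, it characterizes infinitesimal $k$-contraction on any forward invariant set. It has an LMI form, and it gives an exact convex design for linear systems.

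Two questions remain open. One is whether nonlinear feedback design admits an exact convex formulation, since Proposition 2 is only sufficient. The other is whether an exact convex compound-free test can avoid the poor conditioning noted in Remark 1.

## References

[1] A. Cecilia, S. Zoboli, D. Astolfi, U. Serres, V. Andrieu, "Generalized Lyapunov conditions for k-contraction: analysis and feedback design," arXiv:2311.18388.

[2] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.* 20, 1990.

[3] C. Wu, I. Kanevskiy, M. Margaliot, "k-contraction: theory and applications," *Automatica* 136, 2022.

[4] O. Dalin, R. Ofir, E. Bar Shalom, A. Ovseevich, F. Bullo, M. Margaliot, "Verifying k-contraction without computing k-compounds," arXiv:2209.01046.

[5] S. Zoboli et al., "Quadratic abstractions for k-contraction," HAL hal-04619425.

[6] D. Angeli, D. Martini, G. Innocenti, A. Tesi, "Non-invasive chaos control based on 2-contraction stabilizability," *Automatica* 185, 112778, 2026.

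[7] R. A. Smith, "Some applications of Hausdorff dimension inequalities for ordinary differential equations," *Proc. Roy. Soc. Edinburgh A* 104, 1986.

[8] A. Matveev, A. Pogromsky, "Contraction theory: Hausdorff–Riemann measures as set-based Lyapunov functions," arXiv:2603.02797.

[9] J. Bochi, "Ergodic optimization of Birkhoff averages and Lyapunov exponents," *Proc. ICM*, 2018.

[10] M. Louzeiro, C. Kawan, S. Hafstein, P. Giesl, J. Yuan, "A projected subgradient method for the computation of adapted metrics for dynamical systems," arXiv:2202.07821.

[11] M. Anikushin, "Variational description of uniform Lyapunov exponents via adapted metrics on exterior products," arXiv:2304.05713.

[12] J. P. Parker, D. Goluskin, "Computation of attractor dimension and maximal sums of Lyapunov exponents using polynomial optimization," arXiv:2510.14870.

[13] M. A. H. Alrashdi, G. G. Giusteri, "Evolution of local relaxed states and the modelling of viscoelastic fluids," arXiv:2306.17242.

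[14] H. Fawzi, J. Saunderson, "Lieb's concavity theorem, matrix geometric means, and semidefinite optimization," *Linear Algebra Appl.* 513, 2017.

[15] M. L. Overton, R. S. Womersley, "Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices," *Math. Program.* 62, 1993.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] C. W. Scherer, C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.* 107, 2006.

[18] T. Hu, F. Blanchini, "Non-conservative matrix inequality conditions for stability/stabilizability of linear differential inclusions," *Automatica* 46, 2010.

[19] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.* 52, 2014.

[20] M. P. Wojtkowski, "Monotonicity, J-algebra of Potapov and Lyapunov exponents," *Proc. Sympos. Pure Math.* 69, 2001.
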